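# FINITE TERMINATION OF THE NEWTON-SECANT METHOD AND THE WIDTH OF THE CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many evaluations are needed to solve $f(x)+g(x)\in K$ *exactly*, in the setting of the Newton-secant method. Here $x$ lies in a ball of a reflexive Banach space, $K\ne Y$ is a closed convex cone in a Banach space $Y$, and $g$ is given with divided differences that are bounded up to the second order. The answer is governed by the width $w$ of $K$. If $w>0$, shifting the last step of the method gives a solution after $\log_p\log(3/w)+O(1)$ steps, where $p=\frac{1+\sqrt5}{2}$. We prove that this count is optimal among deterministic methods using values and divided differences. This holds for every such cone and every linear $f$ satisfying Robinson's condition, when $g$ ranges over the small perturbations. For randomized methods which may also use arbitrary local information, the optimal count on the same class is $\log_2\log(3/w)+O(1)$. If $K$ has empty interior, none of these methods terminates on the whole class.

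2020 *Mathematics Subject Classification:* 49J53, 65J15, 65K10, 65Y20.

*Key words:* Variational inclusion, divided differences, normed convex process, width of a cone, finite termination, lower bound.

## 1. Introduction

Systems of equations and inequalities, finite or infinite, can be written as

$$F(x):=f(x)+g(x)\in K, \tag{1}$$

where $f$ and $g$ act from a reflexive Banach space $X$ into a Banach space $Y$, and $K\subset Y$ is a closed convex cone.

For smooth $f$ and $g=0$, Robinson [16] extended Newton's method to (1). Later refinements cover majorant conditions and inexact steps, see [5, 6]. Pietrus and Jean-Alexis [13] allowed a term $g$ known through its divided differences. They set $x_{k+1}=x_k+d$, where $d$ solves

$$\text{minimize}\ \{\|d\| \mid F(x_k)+(f'(x_k)+[x_{k-1},x_k;g])d\in K\}, \tag{2}$$

and proved semilocal convergence with order $p=\frac{1+\sqrt5}{2}$.

These theorems provide a solution only in the limit. Take for instance $K=\mathbb R_-$, $f(x)=x$, $g(x)=x^2$ and positive starting points. Then $x_{k+1}=x_kx_{k-1}/(1+x_k+x_{k-1})>0$, so no iterate satisfies (1). For finite systems of inequalities, it has long been known that one can stop in finitely many steps by aiming slightly inside the feasible set; see Mayne, Polak and Heunis [11] and Fukushima [8].

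The closest lower bounds known to us concern approximate solutions. They limit the order of scalar root-finding methods [2, 4, 14], and the speed of minimization and fixed point methods [1, 9, 12]. They do not give the cost of reaching a cone exactly. Nor do they decide whether this is possible for a cone such as $L^2_+$, which has no interior point but lies in no closed hyperplane.

We determine here, cone by cone, whether the theorem of [13] can be improved to finite termination, and at what cost. Let $w$ be the width of $K$ (Definition 2.3). Let $f$ be linear and satisfy Robinson's condition with constant 1. Let $g$ range over the maps on the unit ball whose values and divided differences of orders one and two are bounded by $\varepsilon\le 1/(10\|f\|)$. For $w>0$, put

$$\Lambda=1+\frac{\log(1/w)}{\log(1/\varepsilon)}. \tag{3}$$

Up to an absolute additive constant, the best deterministic method using values and divided differences needs $\log_p\Lambda$ evaluations, and (2) attains this count once its last step is shifted. Allowing randomization and arbitrary local information changes the count only to $\log_2\Lambda$. If $w=0$, no method of either kind terminates on the whole class.

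The shift is the classical idea of [8, 11], and the main contribution is the pair of lower bounds. They use the resisting oracle technique of [12] and, as in [3], a chain of hidden terms which can only be discovered one at a time. The ingredient which makes the randomized bound valid for an arbitrary cone is Lemma 2.3.

Section 2 contains the tools. Section 3 describes the algorithm and the methods with which it is compared. The main theorem is proved in Section 4. Section 5 gives examples, including a lower bound for convex quadratic inequalities. Throughout, $X$ is reflexive, $K\neq Y$, and $\mathbb B_r(x)$ is the closed ball of center $x$ and radius $r$.

## 2. Preliminaries

**2.1. Divided differences.** Let $X_0$ be a closed ball of $X$. As in [13], the divided differences of a map are part of the data.

**Definition 2.1.** *A map $h$ on $X_0$ is always given together with bounded linear operators $[x,y;h]$, for $x,y\in X_0$, such that $[x,y;h](y-x)=h(y)-h(x)$. We denote by $N(h)$ the least constant such that*

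$$\|[x,y;h]-[y,z;h]\|\le N(h)\|x-z\|\qquad\text{for all }x,y,z\in X_0,$$

*and we set $\|h\|_*=\max\{\sup\|h(x)\|,\ \sup\|[x,y;h]\|,\ N(h)\}$.*

At distinct points, the Hahn-Banach theorem shows that this inequality is equivalent to the existence of second order divided differences of norm at most $N(h)$, in the sense of [13]. If $N(h)<\infty$, then $[x,y;h]$ is symmetric in $x,y$, and $h'(x)=[x,x;h]$ is $2N(h)$-Lipschitz. A series which converges absolutely for $\|\cdot\|_*$ defines a map, whose divided differences are obtained termwise.

An affine map is given its linear part as divided difference, and linear operations on maps are applied to their divided differences. For a real map $h$ and a smooth $\phi:\mathbb R\to\mathbb R$, we use the chain rule

$$[x,y;\phi\circ h]=\Big(\int_0^1\phi'\big((1-s)h(x)+sh(y)\big)\,ds\Big)[x,y;h]. \tag{4}$$

**Definition 2.2.** *A real map $h$ has type $\Gamma$ if $\sup\|[x,y;h]\|\le\Gamma$ and $N(h)\le\Gamma^2$.*

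Types add under sums and are preserved by convex combinations. Multiplying a map by $c\ge1$ multiplies its type by $c$.

Fix a nondecreasing $\zeta\in C^\infty(\mathbb R)$ with $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[2,\infty)$. Put

$$\psi(s)=s(1-\zeta(s)),\qquad \theta(s)=\int_{-\infty}^s\zeta .$$

Then $\theta=0$ on $(-\infty,1]$ and $\theta(s)\ge\max\{0,s-2\}$.

**Lemma 2.1.** *There is an absolute constant $c_0\ge2$ with the following property. If $h$ has type $\Gamma$ and $\phi\in\{\zeta,\psi,\theta,\tanh\}$, then $\phi\circ h$ has type $c_0\Gamma$.*

*Proof.* Let $c\ge1$ bound $|\phi'|$ and $|\phi''|$ for the four functions. The scalar factor in (4) is at most $c$ in modulus. Its values at $(x,y)$ and $(y,z)$ differ by at most $\frac c2|h(x)-h(z)|\le\frac c2\Gamma\|x-z\|$. Hence $N(\phi\circ h)\le\frac32c\Gamma^2$, and $c_0=2c$ is suitable. $\square$

**2.2. Normed convex processes.** We call $A\in\mathcal L(X,Y)$ *$M$-regular* if for every $y\in Y$ there is $x\in X$ with

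$$Ax\in y+K,\qquad\|x\|\le M\|y\|.$$

Since $X$ is reflexive, this means that the convex process $x\mapsto Ax-K$ is onto (Robinson's condition) and that its inverse has norm at most $M$. We need the following case of Robinson's perturbation theorem.

**Theorem 2.1** ([15, Theorem 5]). *If $A$ is $M$-regular, $\Delta\in\mathcal L(X,Y)$ and $M\|\Delta\|<1$, then $A+\Delta$ is $M/(1-M\|\Delta\|)$-regular.*

Let $K^*$ be the cone of continuous functionals which are nonnegative on $K$, and let $S$ be the set of its elements of norm 1. By separation, $S\neq\emptyset$ and $K=\{y\mid\lambda(y)\ge0\text{ for all }\lambda\in S\}$. Also $\operatorname{dist}(y,K)\ge-\lambda(y)$ for $\lambda\in S$.

From now on, $A$ denotes a 1-regular operator and $\kappa=\|A\|$. Any regular operator becomes 1-regular after rescaling the norm of $Y$. Applying $\lambda\in K^*$ to the inclusion $Ax\in y+K$ gives

$$\|\lambda\|\le\|A^*\lambda\|\qquad(\lambda\in K^*). \tag{5}$$

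In particular $\kappa\ge1$.

**2.3. Width of a cone.** The next quantity is standard in conic optimization, see for example [7].

**Definition 2.3.** *The width of $K$ is*
$$w=\sup\{r\ge0\mid \mathbb B_r(e)\subset K\text{ for some }e\text{ with }\|e\|\le1\}.$$

One has $0\le w\le1$, and $w>0$ exactly when $K$ has an interior point. Rescaling the norm does not change $w$. If $\lambda(y)\ge r>0$ for all $\lambda\in S$, then $\mathbb B_r(y)\subset K$. Consequently

$$\inf_{\lambda\in S}\lambda(y)\le w\|y\|\qquad(y\in Y). \tag{6}$$

**Lemma 2.2.** *For every $r>\kappa w$, the convex hull of $S$ contains an element of norm at most $r$.*

*Proof.* Otherwise, by (5), the convex set $A^*(\operatorname{conv}S)$ misses the ball $\mathbb B_r(0)$ of $X^*$. By separation and reflexivity, there is a unit vector $d\in X$ with $\lambda(Ad)\ge r$ for all $\lambda\in S$. Then (6) gives $r\le\kappa w$, a contradiction. $\square$

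The next lemma provides a single random displacement which, whatever the starting point, is likely to end outside a narrow cone. It is in the spirit of Matoušková's theorem that closed convex sets with empty interior in separable reflexive spaces are Haar null [10]. We need a quantitative statement, with a smooth function $\nu$ which detects the displacement.

**Lemma 2.3.** *Let $3\kappa^2w<\eta\le\tau\le1$. There is a random pair $(\xi,\nu)$, with $\xi\in Y$, $\|\xi\|\le\tau$ and $\nu:Y\to[0,\infty)$ smooth, such that:*

*i) $\nu(y)=0$ whenever $\operatorname{dist}(y,K)\le\eta$;*

*ii) $\nu\circ(A+g)$ has type $4c_0\kappa/\eta$ whenever $\|g\|_*\le1$;*

*iii) $\mathbb P\big(\nu(y-\xi)\le2\big)\le44\sqrt{\eta/\tau}$ for each fixed $y$ with $\|y\|\le2\kappa$.*

*Proof.* By Lemma 2.2, there are $\lambda_1,\dots,\lambda_m\in S$ and probabilities $\pi_1,\dots,\pi_m$ such that $\bar\lambda=\sum\pi_l\lambda_l$ has norm at most $\eta/(3\kappa)$. Choose unit vectors $v_i$ with $\lambda_i(v_i)\ge\frac12$, and put

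$$\nu^{i}(y)=\theta\big(-\lambda_i(y)/\eta\big)+\sum_l\pi_l\,\theta\big(-\lambda_l(y)/\eta\big).$$

Draw $i$ with law $\pi$ and, independently, $t$ uniformly in $[0,1]$. Set $\xi=t\tau v_i$ and $\nu=\nu^i$.

Property i) holds because $\theta=0$ on $(-\infty,1]$. Each map $-\lambda_l\circ(A+g)/\eta$ has type $2\kappa/\eta$, so ii) follows from Lemma 2.1.

For iii), put $\gamma=\eta/\tau$ and consider the seminorm $|z|_\pi=\sum\pi_l|\lambda_l(z)|$. If $\|z\|\le3\kappa$ and $\nu^i(z)\le2$, the inequality $\max\{s,0\}\le\theta(s)+2$ yields

$$\lambda_i(z)\ge-4\eta,\qquad |z|_\pi=\bar\lambda(z)+2\sum_l\pi_l\max\{-\lambda_l(z),0\}\le9\eta. \tag{7}$$

Let $J_i=\{t\in[0,1]\mid\nu^i(y-t\tau v_i)\le2\}$, with Lebesgue measure $|J_i|$. The probability to be estimated is $\sum\pi_i|J_i|$. If every $|J_i|\le\sqrt\gamma$, we are done.

Otherwise some $J_i$ contains $t,t'$ with $t'-t\ge\sqrt\gamma$. The points $z=y-t\tau v_i$ and $z'=y-t'\tau v_i$ satisfy (7), and $y=(t'z-tz')/(t'-t)$. Hence

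$$|y|_\pi\le18\eta/\sqrt\gamma=18\tau\sqrt\gamma.$$

For every index $l$ and every $s\in J_l$, the first inequality in (7) gives $s\tau/2\le\lambda_l(y)+4\eta$. Thus $|J_l|\le2|\lambda_l(y)|/\tau+8\gamma$, and

$$\sum_l\pi_l|J_l|\le36\sqrt\gamma+8\gamma\le44\sqrt\gamma.\qquad\square$$

## 3. Description of the algorithm

Suppose that $\mathbb B_\rho(e)\subset K$ with $\|e\|\le1$ and $\rho>0$. The algorithm follows (2), except that its last step is aimed at a translate of $K$. The parameters $n$ and $\tau$ are specified in Proposition 4.1.

**Algorithm.** Shifted-Newton-Secant $(f,g,K,x_0,x_1,e,n,\tau)$

1. For $k=1,\dots,n-1$, compute $x_{k+1}$ by (2).
2. Choose a solution $d$ of
$$\text{minimize}\ \{\|d\|\mid F(x_n)+(f'(x_n)+[x_{n-1},x_n;g])d\in\tau e+K\}.$$
3. Return $x_{n+1}=x_n+d$.

By reflexivity, each of these minimization problems has a solution as soon as it is feasible.

We compare this algorithm with other methods on the class of problems

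$$X_0=\mathbb B_1(0),\qquad f=A,\qquad g\in\mathcal G:=\{g\mid\|g\|_*\le\varepsilon\},\qquad 0<\varepsilon\le\frac1{10\kappa}. \tag{8}$$

A *method* knows $A$, $K$ and $\varepsilon$, and chooses points $x_1,x_2,\ldots\in X_0$ one after another. Its memory and computations are unrestricted. Its output counts as one of its points, and a method which stops repeats its last point.

- A method is of *secant type* if $x_{k+1}$ depends on $g$ only through $g(x_j)$, $j\le k$, and $[x_i,x_j;g]$, $i<j\le k$.
- A method is *local* if $x_{k+1}$ may also depend on the germs of $g$ at $x_1,\dots,x_k$, and hence on all the derivatives that exist there.
- A *randomized* method depends in addition on a random seed, with the usual measurability assumptions.

Let $n_{\rm sec}$ be the least $n$ such that some deterministic method of secant type has a solution of (1) among its first $n$ points, for every $g\in\mathcal G$. Let $n_{\rm loc}$ be the least $n$ such that some randomized local method achieves this with probability at least $\frac12$, for every $g\in\mathcal G$.

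**Remark 1.** Every problem (8) satisfies conditions (a)–(f) of [13, Theorem 4.1] with $x_1=0$ and $\|x_0\|\le\frac19$. In the notation of that theorem, one may take $B=\frac{10}9$, $M_1=\frac15$, $L=K=\frac1{10}$, $\alpha=\frac19$ and $\beta=\frac29$.

**Remark 2.** A method of secant type receives more information than (2) uses. It sees the divided differences between all pairs of its points, and it can obtain a derivative by repeating a point.

## 4. Complexity analysis of the algorithm

Three propositions lead to the main theorem. The first one concerns a general smooth $f$. We write $(u_k)$ for the Fibonacci sequence with $u_0=u_1=1$, so that $p^{k-1}\le u_k\le p^k$.

**Proposition 4.1.** *Let $\mathbb B_\rho(e)\subset K$, $\|e\|\le1$, $\rho>0$ and $x_0,x_1\in X_0$. Assume that:*

*(a) $f'$ is $L$-Lipschitz on $X_0$ and $N(g)\le N$;*

*(b) $f'(y)+[x,y;g]$ is $M$-regular for all $x,y\in X_0$;*

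*(c) $\|x_1-x_0\|\le\alpha$, and the minimum in (2) for $k=1$ is at most $\alpha$;*

*(d) $q:=\alpha M(\frac L2+2N)\in(0,1)$ and $\mathbb B_{t^*}(x_1)\subset X_0$, where $t^*=\alpha\sum_{k\ge0}q^{u_k-1}$.*

*If $n\ge1$ satisfies $4q^{u_{n-1}}\le\rho$ and $\tau=\alpha q^{u_n-1}/M$, then the algorithm returns a point $x_{n+1}\in X_0$ with $F(x_{n+1})\in K$.*

*If $g=0$ and $N=0$, the same conclusion holds when $4q^{2^{n-1}}\le\rho$ and $\tau=\alpha q^{2^{n-1}-1}/M$.*

*Proof.* The majorization is that of [13]. Put $H=\frac L2+2N$ and $s_k=\alpha q^{u_k-1}$. The sequence $(s_k)$ is nonincreasing and $s_{k+1}=MHs_ks_{k-1}$. Let $A_k=f'(x_k)+[x_{k-1},x_k;g]$. By (a), the remainder $R_k(d)=F(x_k+d)-F(x_k)-A_kd$ satisfies

$$\|R_k(d)\|\le\tfrac L2\|d\|^2+N\|d\|\big(\|d\|+\|x_k-x_{k-1}\|\big). \tag{9}$$

We show by induction that, for $1\le k\le n$, problem (2) is solvable and its solution $d_k$ has norm at most $s_k$. For $k=1$ this is (c).

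Suppose it holds up to some $k<n$. Then $x_{k+1}\in X_0$ by (d), and $F(x_{k+1})\in R_k(d_k)+K$. By (b) and (9), there is $d$ with $A_{k+1}d\in-R_k(d_k)+K$ and $\|d\|\le MHs_ks_{k-1}=s_{k+1}$. This $d$ is feasible at step $k+1$, which completes the induction.

By (b), there is $d'$ with $A_nd'\in\tau e+K$ and $\|d'\|\le M\tau=s_n$. Then $d_n+d'$ is feasible for the last step. Hence the last step $d$ has norm at most $2s_n$, and $\|x_{n+1}-x_1\|\le t^*$. Now (9) gives

$$\|R_n(d)\|\le4Hs_ns_{n-1}=4q^{u_{n-1}}\tau\le\rho\tau .$$

Therefore $F(x_{n+1})\in K+\tau\mathbb B_\rho(e)\subset K$.

If $g=0$, repeat the argument with the smaller numbers $s_k=\alpha q^{2^{k-1}-1}$, $k\geq 1$. They satisfy $s_{k+1}=MHs_k^2$, and the last remainder is at most $4Hs_n^2=4q^{2^{n-1}}\tau$. $\square$

We now work with the class (8). Put $c_1=18c_0^4$, $b=4+\log_{10}(2^{14}c_1)$ and $\beta=\varepsilon^b$. The constant $b$ is absolute. Since $\varepsilon\le\frac1{10}$ and $\kappa\le1/\varepsilon$, we have

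$$\beta\le\frac{\varepsilon}{2^{14}c_1\kappa^3}. \tag{10}$$

For $g\in\mathcal G$, the map $A+g$ is $2\kappa$-Lipschitz and bounded by $2\kappa$ on $X_0$.

The next lemma builds a perturbation which is invisible at the earlier points, even when one of them is close to the new point.

**Lemma 4.1.** *Let $a,z\in X_0$ with $0<\|z-a\|\le R\le1$. Let $E\subset X_0$ consist of at most $k-1$ points, each at distance at least $2R$ from $z$. There is a real map $h$ such that:*

*i) $\|h\|_*\le1$ and $h(z)\ge R\|z-a\|/(c_1k^2)$;*

*ii) $h=0$ on $E\cup\{a\}$;*

*iii) $[x,y;h]=0$ for $x\in E$ and $y\in E\cup\{a\}$.*

*Proof.* Choose functionals $\ell$ and $\ell_y$, $y\in E$, of norm 1, with $\ell(z-a)=\|z-a\|$ and $\ell_y(y-z)=\|y-z\|$. Put

$$\mu(x)=\tanh\frac{\ell(x-a)}R+3\sum_{y\in E}\zeta\Big(\frac{\ell_y(x-z)}R\Big).$$

Then $\mu>-1$ everywhere, $\mu>2$ on $E$ and $\mu(a)=0$. Moreover $\mu(z)=\tanh(\|z-a\|/R)$ lies between $\|z-a\|/(2R)$ and 1.

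The map $\psi\circ\mu$ is bounded by 2 in modulus, and by Lemma 2.1 it has type $\Gamma=3kc_0^2/R$. Thus $h=\Gamma^{-2}\,\psi\circ\mu$ satisfies i) and ii).

Finally, the scalar factor in (4) vanishes for the pairs in iii). For two points of $E$, this holds because $\psi=0$ on $[2,\infty)$. For $x\in E$ and $y=a$, it holds because $\mu(x)$ and $\mu(a)$ are distinct zeros of $\psi$. $\square$

**Proposition 4.2.** *For every deterministic method of secant type, there is $g\in\mathcal G$ such that $F(x_k)\notin K$ for all $k\ge1$ satisfying $w\le\beta^{p^{k+3}}$.*

*Proof.* Define $\delta_{-1}=\delta_0=1$ and $\delta_k=\beta^k\delta_{k-1}\delta_{k-2}$. Then $\delta_k=\beta^{u_{k+3}-k-3}\ge\beta^{p^{k+3}}$, so $w\le\delta_k$ for the indices under consideration.

Starting from $g_0=0$, we construct maps $g_k$. We write $F_k=A+g_k$, and $x_k$ for the $k$-th point of the method run on $g_{k-1}$. The construction will ensure that:

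- $\|g_k-g_{k-1}\|_*\le\varepsilon2^{-k}$;
- $g_k$ and $g_{k-1}$ have the same values at $x_j$, $j<k$, and the same divided differences at $(x_i,x_j)$, $i<j<k$;
- $\operatorname{dist}(F_k(x_j),K)\ge\delta_j$ for $1\le j\le k$.

Suppose that $g_{k-1}$ is constructed, and put $y=F_{k-1}(x_k)$. If $\operatorname{dist}(y,K)\ge\delta_k$, take $g_k=g_{k-1}$.

Otherwise, the Lipschitz property of $F_{k-1}$ and the inequality $\delta_k\le\delta_j/2$ give

$$\|x_k-x_j\|\ge\frac{\delta_j}{4\kappa}\qquad(1\le j<k).$$

Put $R_0=\delta_{k-2}/(8\kappa)$, and apply Lemma 4.1 at $z=x_k$ as follows.

- If $k\ge2$ and $\|x_k-x_{k-1}\|\le R_0$, take $R=R_0$, $a=x_{k-1}$ and $E=\{x_1,\dots,x_{k-2}\}$.
- Otherwise, take $R=R_0/2$, $E=\{x_1,\dots,x_{k-1}\}$ and any $a\in X_0$ with $\|z-a\|=R$.

In both cases $R\|z-a\|\ge\delta_{k-1}\delta_{k-2}/(256\kappa^2)$. Using $2^kk^2\le8^k$ and (10), we obtain

$$\varepsilon2^{-k}h(x_k)\ge\frac{\varepsilon\,\delta_{k-1}\delta_{k-2}}{256c_1\kappa^28^k}\ge8\kappa\delta_k .$$

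Since $w\|y\|\le2\kappa\delta_k$, (6) provides $\lambda\in S$ with $\lambda(y)\le3\kappa\delta_k$. Choose a unit vector $v$ with $\lambda(v)\ge\frac12$, and set $g_k=g_{k-1}-\varepsilon2^{-k}hv$. Then

$$\operatorname{dist}(F_k(x_k),K)\ge-\lambda(F_k(x_k))\ge4\kappa\delta_k-3\kappa\delta_k\ge\delta_k .$$

The other requirements follow from Lemma 4.1.

Let $g$ be the last map constructed or, if $w=0$, the limit of the $g_k$. Then $g\in\mathcal G$. No modification changes an earlier answer, so the method run on $g$ produces the same points $x_k$, and $F(x_k)=F_k(x_k)\notin K$. $\square$

This construction reacts to the points chosen by the method, so it does not apply to randomized methods. In the next proposition the problem is drawn in advance.

**Proposition 4.3.** *Let $n\ge1$ satisfy $w\le\varepsilon^2\beta^{6\cdot2^n}$; if $w=0$, the value $n=\infty$ is allowed. There is a random $g\in\mathcal G$ such that every randomized local method has probability at most $\varepsilon$ of finding a solution among its first $n$ points.*

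*Proof.* Define $\eta_0=1$, $\tau_j=\beta^j\eta_{j-1}^2$ and $\eta_j=\beta^{2j}\tau_j$. Then $\eta_j=\beta^{6\cdot2^j-3j-6}>3\kappa^2w$ for the integers $1\le j\le n$. Let $(\xi_j,\nu_j)$ be independent pairs given by Lemma 2.3 with the parameters $\eta_j,\tau_j$. Starting from $F_0=A$ and $\sigma_0=0$, put

$$\chi_j=1-\zeta\circ\sigma_{j-1},\qquad F_j=F_{j-1}-\chi_j\xi_j,\qquad \sigma_j=2\sigma_{j-1}+\nu_j\circ F_j .$$

We take $g=-\sum_{j=1}^n\chi_j\xi_j$ and $F=A+g$.

*The map $g$ belongs to $\mathcal G$.* We check by induction that $\|\chi_j\xi_j\|_*\le\varepsilon2^{-j}$ and that $\sigma_j$ has type $8c_0\kappa/\eta_j$. If this holds before $j$, then $\chi_j$ has type $8c_0^2\kappa/\eta_{j-1}$ and takes values in $[0,1]$. By (10),

$$\|\chi_j\xi_j\|_*\le64c_0^4\kappa^2\beta^j\le\varepsilon2^{-j}.$$

Hence Lemma 2.3 ii) applies to $F_j$. The map $\sigma_j$ therefore has type $16c_0\kappa/\eta_{j-1}+4c_0\kappa/\eta_j\le8c_0\kappa/\eta_j$.

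*Every $\sigma_j$ vanishes at every solution.* If $F(x)\in K$, then $\operatorname{dist}(F_j(x),K)\le\sum_{l>j}\tau_l\le\eta_j$ for all $j$. By Lemma 2.3 i), $\nu_j(F_j(x))=0$ for all $j$, and so $\sigma_j(x)=0$.

*The method is unlikely to reach such a point.* Let $\hat x_j$ be the $j$-th point of the method run on $F_{j-1}$, the same seed being used for all $j$. Condition on the seed and on the first $j-1$ pairs. This fixes $\hat x_j$, $\sigma_{j-1}$ and $F_{j-1}$.

If $\sigma_{j-1}(\hat x_j)>1$, then $\sigma_j(\hat x_j)>2$. Otherwise $\chi_j(\hat x_j)=1$, and $\sigma_j(\hat x_j)\ge\nu_j(F_{j-1}(\hat x_j)-\xi_j)$. Lemma 2.3 iii) therefore gives

$$\mathbb P(\sigma_j(\hat x_j)\le2)\le44\beta^j.$$

Thus, outside an event of probability at most $88\beta\le\varepsilon$,

$$\sigma_j(\hat x_j)>2\qquad\text{for all }j. \tag{11}$$

Assume (11). We claim that the runs on $F$ and on all $F_l$, $l\ge j-1$, begin with $\hat x_1,\dots,\hat x_j$. This is clear for $j=1$. Suppose it holds for some $j<n$.

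The sequence $(\sigma_l)$ is nondecreasing, so $\hat x_1,\dots,\hat x_j$ lie in the relatively open set $U=\{\sigma_j>2\}$. For $l>j$, the map $\chi_l$ vanishes on $U$, and (4) gives $[x,y;\chi_l]=0$ for $x,y\in U$. Hence $F$ and all $F_l$, $l\ge j$, supply the same information at these $j$ points. Their runs therefore have the same next point, namely $\hat x_{j+1}$. This proves the claim.

The run on $F$ thus produces the points $\hat x_j$, and by (11) none of them is a solution. $\square$

We can now state the main result.

**Theorem 4.1.** *Let $X$ be a reflexive Banach space, $Y$ a Banach space, and $K\ne Y$ a closed convex cone of width $w$. Let $A$ be 1-regular, and consider the class (8).*

*(a) If $K$ has an interior point, then, with $\Lambda$ given by (3) and an absolute constant $C$,*

$$\log_p\Lambda-C\le n_{\rm sec}\le\log_p\Lambda+7,\qquad \log_2\Lambda-C\le n_{\rm loc}\le\log_2\Lambda+4 .$$

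*The first upper bound is achieved by the shifted Newton-secant algorithm, and the second by its deterministic Newton version.*

*(b) If $K$ has no interior point, then for every randomized local method and every $\delta>0$ there is $g\in\mathcal G$ on which the method ever finds a solution with probability at most $\delta$. In particular, every deterministic local method fails to find a solution for some $g\in\mathcal G$.*

*Proof.* (a) Note that $w=\varepsilon^{\Lambda-1}$. Choose $e$ with $\|e\|\le1$ and $\mathbb B_\rho(e)\subset K$, where $\rho=w/2$. Then $4\varepsilon^{2\Lambda}=4\varepsilon^2w^2\le\rho$.

Take $x_1=0$ and $\|x_0\|\le2\varepsilon$. By Theorem 2.1, Proposition 4.1 applies with $M=2$, $\alpha=2\varepsilon$, $L=0$ and $N=\varepsilon$. Indeed, $q=8\varepsilon^2\le\varepsilon$ and $t^*\le3\alpha<1$. For $n=\lceil\log_p\Lambda\rceil+4$ we have $u_{n-1}\ge2\Lambda$. The algorithm therefore succeeds, using the $n+2$ points $x_0,\dots,x_{n+1}$.

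A local method can treat $A+g$ as the smooth part, with $L=2\varepsilon$ and $N=0$. The second assertion of Proposition 4.1 then applies with $n=\lceil\log_2\Lambda\rceil+2$, and only the points $x_1,\dots,x_{n+1}$ are used.

For the lower bounds, let $k\ge1$ be an integer. If $2bp^{k+3}\le\Lambda$, then $w\le\beta^{p^{k+3}}$, and Proposition 4.2 gives $n_{\rm sec}>k$. If $8b2^k\le\Lambda$, then $w\le\varepsilon^2\beta^{6\cdot2^k}$. By Proposition 4.3 and Fubini's theorem, each randomized local method then has success probability at most $\varepsilon<\frac12$ within $k$ points for some fixed $g$. Hence $n_{\rm loc}>k$.

(b) The class $\mathcal G$ shrinks when $\varepsilon$ decreases. It suffices to apply Proposition 4.3 with $n=\infty$ and with $\min\{\varepsilon,\delta\}$ in place of $\varepsilon$, and then Fubini's theorem. $\square$

**Remark 3.** For randomized methods of secant type, the theorem places the optimal count between $\log_2\Lambda-C$ and $\log_p\Lambda+7$. We do not determine it more precisely.

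**Remark 4.** When $w>0$, the difficult maps are of class $C^\infty$, but their derivatives of order greater than two are not uniformly bounded. Their divided differences are those given by (4), which the assumptions of [13] permit. The lower bounds are not claimed for a formula of divided differences prescribed in advance.

## 5. Examples

Take $X=Y$, $A=I$ and $\varepsilon=\frac1{10}$. Table 1 follows from Theorem 4.1. To compute the widths in the second and third rows, note that $\mathbb B_r(e)\subset K$ exactly when all the coordinates, respectively all the eigenvalues, of $e$ are at least $r$.

Table 1. Number of points needed for an exact solution ($m\ge3$, Euclidean or Frobenius norm)

| Cone $K$ | $w$ | $n_{\rm sec}$ | $n_{\rm loc}$ |
|---|---|---|---|
| Lorentz cone in $\mathbb R^m$ | $1/\sqrt2$ | $O(1)$ | $O(1)$ |
| $\mathbb R^m_+$ | $1/\sqrt m$ | $\log_p\log m+O(1)$ | $\log_2\log m+O(1)$ |
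| Positive semidefinite $m\times m$ matrices | $1/\sqrt m$ | $\log_p\log m+O(1)$ | $\log_2\log m+O(1)$ |
| $L^2_+(0,1)$ | $0$ | $\infty$ | $\infty$ |
| $\mathbb R^2_-\times\{0\}$, used in [13] | $0$ | $\infty$ | $\infty$ |

Thus the convergence rate of [13] is independent of the dimension on the class (8), whereas the cost of satisfying $m$ inequalities exactly is not. This growth already occurs for convex quadratic problems, with the usual divided difference $\frac12(g'(x)+g'(y))$.

**Proposition 5.1.** *Let $X=Y$ be a Hilbert space, $A=I$ and $\varepsilon=\frac1{10}$. Let $K$ be a self-dual cone containing $m$ orthonormal vectors $e_i$, where $3\le m\le\infty$. For every deterministic method using only $g(x_k)$ and $g'(x_k)$, there is a quadratic polynomial $g\in\mathcal G$ such that (1) has a convex solution set and $F(x_k)\notin K$ for all $1\le k\le\log_2\log m-5$.*

*Proof.* Put $c=\frac1{20}$. We construct $g$ in the form

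$$g(x)=-ce_1-c\sum_k\langle a_k,x\rangle^2e_{i_k},$$

where the nonzero vectors $a_k$ are orthonormal. By the inequalities of Cauchy-Schwarz and Bessel, $\|g\|_*\le2c=\varepsilon$. Since $e_i\in K$, the map $F$ is concave with respect to $K$, so the solution set is convex.

Let $F_k$ be the map obtained from the first $k$ terms of the sum. Let $x_k$ be the $k$-th point of the method run on $F_{k-1}$, and let $P_k$ be the orthogonal projection onto $V_k=\operatorname{span}\{x_1,\dots,x_k\}$. Put $\delta_0=c$ and $\delta_k=c\delta_{k-1}^2/32$, so that $\delta_k=640\cdot12800^{-2^k}$. We ensure by induction that

$$\operatorname{dist}(F_k(x),K)\ge\delta_k\qquad(x\in V_k\cap X_0). \tag{12}$$

This holds for $V_0=\{0\}$. If $x_k\in V_{k-1}$, take $a_k=0$ and any $i_k$.

Otherwise, let $a_k$ be a unit vector of $V_k$ orthogonal to $V_{k-1}$. We have $\sum_i\|P_ke_i\|^2\le k$, and $\log m\ge32\cdot2^k$ implies $k/m<\delta_k^2$. Hence we can choose $i_k$ with $\|P_ke_{i_k}\|\le\delta_k$.

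Let $x\in V_k\cap X_0$. Suppose first that $|\langle a_k,x\rangle|\le\delta_{k-1}/4$. The map $F_k$ is 2-Lipschitz on $X_0$ and equals $F_{k-1}$ at $P_{k-1}x$. Hence $\operatorname{dist}(F_k(x),K)\ge\delta_{k-1}/2\ge\delta_k$. In the opposite case, self-duality gives

$$\operatorname{dist}(F_k(x),K)\ge-\langle e_{i_k},F_k(x)\rangle\ge\frac{c\,\delta_{k-1}^2}{16}-\|P_ke_{i_k}\|\ge\delta_k .$$

This proves (12).

Each new term vanishes on $V_{k-1}$ together with its derivative, so no earlier answer is changed. The run on $F$ therefore produces the same points $x_k$, and $F(x_k)=F_k(x_k)\notin K$. $\square$

In particular, for $K=L^2_+(0,1)$, no deterministic first order method finds an exact solution of all the convex quadratic problems in the class (8), although the method (2) converges on each of them with order at least $p$.
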